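# Listening only to rewards: the minimax rate of orchestration with Monte Carlo rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Orchestration combines $K$ expert policies through state-dependent weights. Jonckheere, Mignacco and Stoltz learn these weights from $T$ rounds of rollouts of length $H$, started from a random share $\kappa$ of the states. With $h=1/(1-\gamma)$, their regret bound has order $\gamma^Hh^2+h^2\sqrt{\ln K}/(\kappa\sqrt T)$. We determine how far it can be improved, for finite Markov decision processes with discount $\gamma\geqslant1/2$ and learners that see all the rewards of the rollouts but not the states and actions visited. Up to universal constants, the minimax regret is $\min\{h,\ \gamma^Hh+h^2\sqrt{\ln K/(\kappa T)}\}$, and we also obtain its high-probability counterpart. Two actions and $O(\ln h)$ states already force the factor $h^2$. If the experts disagree on at most $N$ states, then $\ln K$ is replaced by $\min\{\ln K,\ln(1+y),y/N\}$, where $y=K^N/h^2$. This refined rate is always a lower bound, and it is attained when $\kappa T\geqslant h^3$.

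## 1 INTRODUCTION

Long horizons are a main source of cost in reinforcement learning. Many policy-optimization methods evaluate the current policy by simulation, add up the rewards, and move towards the actions that scored well. They need no model and no bootstrapped critic. However, their guarantees depend on the effective horizon $h=1/(1-\gamma)$ more heavily than those of model-based methods. It is natural to ask whether this comes from the analysis, from the update rule, or from the information used.

We study this question for orchestration, as modeled by Jonckheere et al. [2023]. They run at each state an adversarial strategy over $K$ expert policies and feed it with advantages estimated from rollouts. The rollouts are truncated after $H$ steps, which creates a bias $\varepsilon=\gamma^Hh$, and each state is simulated with probability $\kappa$ in each round. Their Theorem 2 turns an adversarial regret bound $B_{T,K}$, of order $\sqrt{T\ln K}$, into the value regret bound
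$$h\,\varepsilon+\frac{h^2B_{T,K}}{\kappa T}\,.\tag{1}$$

Their scheme seems to leave much unused. The states do not communicate, the policies simulated are not chosen to be informative, and each sequence of rewards is reduced to a single number. We allow the learner to do better in all three respects.

**Contributions.** First, we improve (1) to $\varepsilon+h^2B_{\kappa T,K}/(\kappa T)$, for any adversarial strategy with a non-decreasing concave regret bound (Section 3). This saves a factor $h$ in the first term and, for the usual bounds, $1/\sqrt\kappa$ in the second.

Second, we prove that when $\gamma\geqslant1/2$, no learner observing only the rewards of the rollouts can improve further in the worst case, beyond a universal constant (Section 4). The hard instance is a small combination lock in which a partly correct combination reveals little.

Finally, we find when the scheme can be beaten. The answer depends on the number $N$ of states at which the experts disagree, with a transition at $K^N\approx h^2$. Provided that $\kappa T\geqslant h^3$, we determine the minimax regret on both sides of the transition and across it, up to universal constants, jointly in $\gamma,H,K,N,\kappa,T$ (Theorem 1).

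**Literature review.** The closest results are Theorems 2 and 3 of Jonckheere et al. [2023], which build on Agarwal et al. [2021]. Jonckheere et al. [2025] and Mignacco et al. [2025] develop the approach for episodic problems and for matching. Stochastic policy mirror descent [Lan, 2023] and its state-sampling variant [Lan et al., 2023] reach accuracy $\alpha$ with $\widetilde O(h^5/\alpha^2)$ simulated steps per state–action pair. All of these are upper bounds.

When transitions are observed, $\widetilde\Theta(h^3/\alpha^2)$ samples per pair are necessary and sufficient [Azar et al., 2013, Li et al., 2024]. Barua and Khodadadian [2026] attain the finite-horizon analogue by natural policy gradient, using successor states. The lower bounds for that model do not explain the exponent $5$.

Other lower bounds concern different questions. Johnson et al. [2023] treat policy mirror descent with exact values, and Paczolay et al. [2026] treat first-order methods in a black-box model. The preprint arXiv:2612.49488 treats return-only learners confined to a neighborhood of a reference policy. Cheikhi and Russo [2023] show that temporal differences can estimate advantages much better than Monte Carlo; they compare two estimators for one fixed policy. We know of no earlier lower bound matching the horizon dependence of rollout-based schemes against all adaptive learners with their feedback, nor of a minimax rate in terms of $N$.

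We use several known ideas. Combination locks and rare transitions to a rewarding state are classical devices (see Kakade [2003]). So is the second-moment method for mixtures [Ingster and Suslina, 2003]. The dependence $1/\sqrt\kappa$ is that of label-efficient prediction [Cesa-Bianchi et al., 2005]. Our Lemma 1 applies the performance difference lemma [Kakade and Langford, 2002] with a general baseline, as in Cheng et al. [2020], and parallels the rolling-horizon bounds of Hernández-Lerma and Lasserre [1990].

### Notation

A *problem* consists of a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$ and rewards in $[0,1]$, together with $K\geqslant2$ stationary expert policies $\Pi=(\pi_1,\dots,\pi_K)$. Let $[K]=\{1,\dots,K\}$. Weights $q$ assign to each state a distribution $q(\cdot|s)$ on $[K]$. They define the policy $q\Pi(\cdot|s)=\sum_kq(k|s)\pi_k(\cdot|s)$, whose $\gamma$-discounted value we denote by $V_q$.

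The maximum $V_\star=\max_qV_q$ is attained at all states by one choice $\theta^\star=(\theta^\star_s)_s$ of an expert per state. We identify such choices with Dirac weights. The discounted visitation distribution of $\theta^\star\Pi$ from $s_0$ is $\mu_{s_0}(s)=(1-\gamma)\sum_{\tau\geqslant0}\gamma^\tau\,\mathbb P(s_\tau=s)$.

Let $V_q^m$ be the expected discounted sum of the first $m$ rewards under $q\Pi$. Define $Q_q^m(s,k)$ likewise, with the first action drawn from $\pi_k(\cdot|s)$, and set $A_q^m(s,k)=Q_q^m(s,k)-V_q^m(s)$. Throughout,
$$h=\frac1{1-\gamma},\qquad\varepsilon=\gamma^Hh,\qquad n=\kappa T,\qquad\text{and we note that}\qquad0\leqslant V_q-V_q^H\leqslant\varepsilon.\tag{2}$$
The letters $c,C$ denote positive universal constants, which may change from line to line unless they carry an index.

## 2 SETTING AND OBJECTIVES

Box A describes the interaction between the learner and the simulator.

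> **Box A: Orchestration from the rewards of rollouts**
>
> **Known:** $\mathcal S$, $\mathcal A$, $\Pi$, $\gamma$, integers $H,T\geqslant1$, and $\kappa\in(0,1]$.
>
> **For rounds** $t=1,\dots,T$:
> 1. The learner chooses weights $q_t$, using all past observations and its own randomness.
> 2. Independent variables $Z_{t,s}\sim\mathrm{Ber}(\kappa)$, for $s\in\mathcal S$, are drawn and revealed.
> 3. For each $s$ with $Z_{t,s}=1$ and each $a\in\mathcal A$, an independent rollout starts from $(s,a)$ and then follows $q_t\Pi$. The learner sees $(s,a)$ and the first $H$ rewards.
>
> **Output:** a finitely supported distribution $\nu$ over weights.
>
> **Regret:** $R(s)=V_\star(s)-\sum_q\nu(q)V_q(s)$.

The output may be a single policy, or the uniform distribution on $q_1,\dots,q_T$, which gives the Cesàro average bounded by (1). We write $\bar q=\sum_q\nu(q)\,q$ for the average output weights.

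**Comment 1.** *The states and actions visited after the start of a rollout are not revealed, and our lower bounds depend on this restriction. Every strategy in Section 5 of Jonckheere et al. [2023] obeys it, since their estimators use only discounted sums of rewards.*

Call a state *contested* if the distributions $\pi_k(\cdot|s)$ are not all equal. The set $D$ of contested states is known to the learner. We study the minimax regret
$$\mathfrak R_N=\inf_{\text{learners}}\ \ \sup_{\text{problems with }|D|\leqslant N}\ \ \max_{s\in\mathcal S}\ \mathbb E[R(s)].$$

**Theorem 1** (minimax rate in expectation)**.** *Let $\gamma\geqslant1/2$ and $N\geqslant1$, and set*
$$y=\frac{K^N}{h^2},\qquad\Lambda=\min\Big\{\ln K,\ \ln(1+y),\ \frac yN\Big\},\qquad\rho=\min\Big\{h,\ \varepsilon+h^2\sqrt{\frac{\Lambda}{\kappa T}}\Big\}.$$

*(a) For all $H$, $T$ and $\kappa$, we have $\mathfrak R_N\geqslant c\rho$.*

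*(b) If $\Lambda=\ln K$ or $\kappa T\geqslant h^3$, then $\mathfrak R_N\leqslant C\rho$.*

For large $N$ we have $\Lambda=\ln K$. The theorem therefore gives the minimax rate over all finite problems with no condition on $T$.

### On the three regimes

Suppose that $K^N\geqslant h^{2+u}$ for some $u>0$. Then $y\geqslant\ln(1+y)\geqslant\frac u{2+u}N\ln K$, so
$$\Lambda\geqslant\frac u{2+u}\ln K.\tag{3}$$
In this regime, independent adversarial learners at each state are optimal, up to a factor depending on $u$.

If $K^N\leqslant h^2$, then $\Lambda$ has order $y/N$, and the statistical term has order $h\sqrt{K^N/(N\kappa T)}$. This is the rate of a bandit problem whose arms are the $K^N$ choices of one expert per contested state, with $N$ observations per pull.

The term $\ln(1+y)$ joins the two regimes. It is attained by using exponential weights to shortlist arms for the bandit.

## 3 ADVERSARIAL LEARNING WITH TRUNCATED ROLLOUTS

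### 3.1 The strategy and its regret bound

Let $\varphi$ be an adversarial strategy whose weights $w_i$ satisfy, for all $m\geqslant1$ and all reward vectors $g_i\in[-h,h]^K$,
$$\max_k\sum_{i=1}^m\big(g_{i,k}-\langle w_i,g_i\rangle\big)\leqslant hB_{m,K}.$$
We assume that $m\mapsto B_{m,K}$ is non-negative, non-decreasing and concave on $[0,\infty)$. Exponential weights with time-varying rates achieve $B_{m,K}=4\sqrt{m\ln K}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.3].

When $Z_{t,s}=1$, let $\widetilde Q_t(s,k)$ be the average, with weights $\pi_k(a|s)$, of the discounted returns of the rollouts from the pairs $(s,a)$. Otherwise set $\widetilde Q_t(s,k)=0$. Define
$$g_t(s,k)=\widetilde Q_t(s,k)-\sum_{k'}q_t(k'|s)\,\widetilde Q_t(s,k').$$
We run one copy of $\varphi$ at each state. The copy at $s$ receives $g_t(s,\cdot)$ when $Z_{t,s}=1$ and is paused otherwise. The output is uniform on $q_1,\dots,q_T$. Jonckheere et al. [2023] instead feed $g_t(s,\cdot)/\kappa$ in every round.

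**Theorem 2.** *For all $\gamma\in(0,1)$, all problems and all states $s_0$, this strategy satisfies*
$$\mathbb E[R(s_0)]\leqslant\varepsilon+\frac{h^2B_{\kappa T,K}}{\kappa T}\,.$$

Since $R\leqslant h$, this proves Theorem 1(b) when $\Lambda=\ln K$.

### 3.2 Proof of Theorem 2

**Preparation.** The bound (1) charges the bias $\varepsilon$ at each step of an optimal trajectory. In fact, these biases telescope.

**Lemma 1.** *For all weights $q$ and states $s_0$,*
$$V_\star(s_0)-V_q(s_0)\leqslant\varepsilon+h\sum_s\mu_{s_0}(s)\,A_q^H(s,\theta^\star_s).$$

*Proof.* Let $(s_\tau,r_\tau)_{\tau\geqslant0}$ be a trajectory of $\theta^\star\Pi$. We have $Q_q^H(s_\tau,\theta^\star_{s_\tau})=\mathbb E[r_\tau+\gamma V_q^{H-1}(s_{\tau+1})\mid s_\tau]$. Summing with weights $\gamma^\tau$ gives
$$h\sum_s\mu_{s_0}(s)A_q^H(s,\theta^\star_s)=V_\star(s_0)-V_q^H(s_0)-\sum_{\tau\geqslant1}\gamma^\tau\,\mathbb E\big[V_q^H(s_\tau)-V_q^{H-1}(s_\tau)\big].$$
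As $V_q^H-V_q^{H-1}\leqslant\gamma^{H-1}$, the last sum is at most $\varepsilon$. We conclude with $V_q^H\leqslant V_q$. □

**Main argument.** Write $\mu=\mu_{s_0}$, and let $\mathbb E_t$ be the conditional expectation given $q_t$ and the past. Set
$$U_t=\sum_s\mu(s)\,g_t(s,\theta^\star_s),\qquad n_s=\sum_{t=1}^TZ_{t,s},\qquad\bar n=\sum_s\mu(s)\,n_s.$$
We have $|g_t(s,k)|\leqslant hZ_{t,s}$ and $\mathbb E_t[g_t(s,k)]=\kappa A^H_{q_t}(s,k)$. Jensen's inequality and Lemma 1 give
$$|U_t|\leqslant h,\qquad\mathbb E_t[U_t^2]\leqslant\kappa h^2,\qquad V_\star(s_0)-V_{q_t}(s_0)\leqslant\varepsilon+\frac h\kappa\,\mathbb E_t[U_t].\tag{4}$$
These inequalities hold however the $q_t$ are chosen. Next, $\langle q_t(\cdot|s),g_t(s,\cdot)\rangle=0$, so the adversarial guarantee and concavity give
$$\sum_{t=1}^TU_t\leqslant h\sum_s\mu(s)B_{n_s,K}\leqslant hB_{\bar n,K}.\tag{5}$$
Average the last inequality of (4) over $t$ and take expectations. Since $\mathbb E[B_{\bar n,K}]\leqslant B_{n,K}$, the theorem follows. □

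## 4 LOWER BOUNDS FOR ALL LEARNERS

In both constructions below, $\mathcal A=[K]$. Expert $k$ plays action $k$ at contested states and action $1$ elsewhere, and actions have no effect at uncontested states.

### 4.1 The truncation term

**Proposition 1.** *There is a distribution over problems with one contested state $s_0$ under which every learner has $\mathbb E[R(s_0)]=(1-1/K)\varepsilon$ and $\mathbb P(R(s_0)\geqslant\varepsilon/2)\geqslant1/2$.*

*Proof.* Draw $\theta$ uniformly in $[K]$. At $s_0$, action $\theta$ enters a path $z_1\to\dots\to z_H$, where $z_H$ is absorbing. The other actions lead to an absorbing sink. The reward is $1$ at $z_H$ and $0$ elsewhere.

Rollouts from $s_0$ show only zeros, and the other rollouts do not depend on $\theta$. Hence $\bar q$ is independent of $\theta$. Both claims follow from $R(s_0)=\varepsilon(1-\bar q(\theta|s_0))$, as at most one expert has weight above $1/2$. □

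In particular, the coefficient $1$ of $\varepsilon$ in Theorem 2 cannot be reduced uniformly in $K$.

### 4.2 The statistical term

An action with a small advantage is usually easy to test. If its state recurs, playing it at every visit multiplies its effect by about $h$. In our instance, this full amplification requires $N$ correct choices at once, and partial successes are too rare for the amplification they bring to help.

**The lock.** The contested states are $1,\dots,N$. There are four other states: $\mathsf{decoy}$, $\mathsf{lucky}$, $\mathsf{good}$ and $\mathsf{bad}$. The last two are absorbing. The reward is $1$ at $\mathsf{good}$ and $0$ elsewhere.

The unknown parameters are the *keys* $\theta\in[K]^N$ and the *hub* $j\in[N]$. For $i\in[N]$, we say that the state $j+i-1$ (modulo $N$) is at *position* $i$. The *free walk* on positions moves from $i$ to $\min\{i+1,N\}$ with probability $4/9$, and to $\max\{i-1,1\}$ with probability $5/9$.

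Fix $\beta\in(0,1/h]$. A transition from a state other than $\mathsf{good}$ and $\mathsf{bad}$ first selects a tentative successor:

- From $\mathsf{decoy}$ or $\mathsf{lucky}$, it is the same state.
- From $s\in[N]$ with an action other than $\theta_s$, it is $\mathsf{decoy}$.
- From $s\in[N]\setminus\{j\}$ with action $\theta_s$, it is given by a step of the free walk.
- From $j$ with action $\theta_j$, it is $\mathsf{lucky}$ with probability $\beta$, and is otherwise given by a step of the free walk.

With probability $\gamma$, the process moves to the tentative successor. With probability $1-\gamma$, it is absorbed in $\mathsf{good}$ or $\mathsf{bad}$. The conditional probability of $\mathsf{good}$ is $3/4$ if the tentative successor is $\mathsf{lucky}$, and $1/2$ otherwise.

**Proposition 2.** *There is a universal $c_0>0$ such that the following holds. Let $\gamma\geqslant1/2$ and $\beta=\min\{1/h,\sqrt{c_0\Lambda/n}\}$, and draw $(\theta,j)$ uniformly. Then every learner satisfies*
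$$\mathbb P\big(R(j)\geqslant\beta h^2/360\big)\geqslant1/10,$$
*even if it sees the entire infinite reward sequence of each rollout.*

Propositions 1 and 2 give $\mathfrak R_N\geqslant\max\big\{\varepsilon/2,\ c\min\{h,h^2\sqrt{\Lambda/n}\}\big\}$, which proves Theorem 1(a).

### 4.3 Proof of Proposition 2

**Preparation.** We generate a trajectory by running the chain of tentative successors forever and drawing an independent absorption time $\zeta$, with $\mathbb P(\zeta=z)=(1-\gamma)\gamma^{z-1}$ for $z\geqslant1$. Then
$$\mathbb E[\gamma^\zeta]=\frac\gamma{1+\gamma}\geqslant\frac13,\qquad\mathbb E[\zeta^2]\leqslant2h^2.$$
For a trajectory starting in $[N]$, let $\omega\in\{0,1,\dots,\infty\}$ be the first step whose tentative successor is $\mathsf{lucky}$. Given $(\zeta,\omega)$, the probability of ending in $\mathsf{good}$ is $\frac12+\frac14\mathbf 1\{\omega<\zeta\}$.

*First*, missing the key of the hub is costly.

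**Lemma 2.** *On the event $E=\{\bar q(\theta_j|j)\leqslant1/2\}$, we have $R(j)\geqslant\beta h^2/360$.*

*Proof.* Let $v_0=\frac h2\mathbb E[\gamma^\zeta]$. For any $q$, the memorylessness of $\zeta$ gives
$$V_q(j)-v_0=\frac h4\,\mathbb E\big[\gamma^\zeta\mathbf 1\{\omega<\zeta\}\big]=\frac h4\,\mathbb E[\gamma^\zeta]\,\mathbb E[\gamma^{2\omega}].$$
The stationary law of the free walk is proportional to $(4/5)^i$, so it gives position $1$ mass at least $1/5$. Both moves of the walk are monotone maps. Coupled with a stationary copy, the walk started from $1$ stays below it, and so is at $1$ with probability at least $1/5$ at every time.

The policy that plays all the keys therefore has $\mathbb P(\omega=\tau)\geqslant\beta(1-\beta)^\tau/5\geqslant\beta\gamma^\tau/5$. Hence
$$V_\star(j)-v_0\geqslant\frac h{12}\cdot\frac{\beta}{5(1-\gamma^3)}\geqslant\frac{\beta h^2}{180}.$$
Under any continuation, a wrong action at $j$ has value $v_0$ and the key has value at most $V_\star(j)$. Thus $V_\star(j)-V_q(j)\geqslant(1-q(\theta_j|j))(V_\star(j)-v_0)$. Averaging over $q\sim\nu$ completes the proof. □

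*Second*, we bound what the rollouts reveal. The reward sequence of a rollout from $[N]$ is a function of $(\zeta,\sigma)$, where $\sigma=+1$ if it ends in $\mathsf{good}$ and $\sigma=-1$ otherwise. We may reveal this pair to the learner. Rollouts from the four other states have fixed laws. If the first action is not the key, then $\sigma$ is a fair sign independent of $\zeta$.

Fix the weights $q$, and consider the rollout that starts at position $i$ with the key. As $\mathbb P(\omega=0)=\beta\mathbf 1\{i=1\}$,
$$\mathbb P(\sigma=+1\mid\zeta)=\frac12+\frac\beta4\big(\mathbf 1\{i=1\}+e_i(\zeta)\big),\qquad\text{where}\quad e_i(z)=\frac{\mathbb P(1\leqslant\omega<z)}\beta.\tag{6}$$
The learner can influence only the terms $e_i$. Let $p_i$ be the weight that $q$ gives to the key at position $i$, and define
$$F(q)=9\sum_{m=1}^{N-1}\sqrt{m+1}\,\Big(\frac54\Big)^mp_1\cdots p_m,\qquad G(q)=\sqrt{2N}\,h\;p_1\cdots p_N.$$
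The product in $G$ equals $\prod_{s\in[N]}q(\theta_s|s)$, so $G$ does not depend on the hub.

**Lemma 3.** *For all $q,\theta,j$,*
$$\Big(\sum_{i=1}^N\mathbb E\big[e_i(\zeta)^2\big]\Big)^{1/2}\leqslant F(q)+G(q).$$
*For fixed $q,j$ and uniform $\theta$, we have $\mathbb E[F(q)^2]\leqslant C_1/K$ and $\mathbb E[G(q)^2]\leqslant2N/y$.*

*Proof.* Let $(X_\tau)$ be the free walk started from $i$. The event $\omega=\tau\geqslant1$ requires playing keys at steps $1,\dots,\tau$ and being at the hub at step $\tau$. Thus
$$e_i(z)\leqslant\sum_{\tau=1}^{z-1}\mathbb E\big[\mathbf 1\{X_\tau=1\}\,p_{X_1}\cdots p_{X_\tau}\big].$$
Suppose that $X_\tau=1$ and $\max\{X_1,\dots,X_\tau\}=m$. Then $m\geqslant i-1$, and all of $1,\dots,m$ occur among $X_1,\dots,X_\tau$. The product is therefore at most $p_1\cdots p_m$.

For $m=N$, there are at most $z$ such times $\tau<z$. For $m<N$, their expected number is at most the expected number of visits to $1$ before reaching $m+1$, for the walk started from $1$. By the gambler's ruin formula, the probability of going from $1$ to $m+1$ with no further visit to $1$ is
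$$\frac49\cdot\frac{5/4-1}{(5/4)^m-1}.$$
The expected number of visits is its inverse, which is at most $9(5/4)^m$. We obtain
$$e_i(z)\leqslant9\sum_{m=1}^{N-1}\mathbf 1\{i\leqslant m+1\}\Big(\frac54\Big)^mp_1\cdots p_m+z\,p_1\cdots p_N,$$
and Minkowski's inequality gives the first claim.

For uniform $\theta$, the $p_i$ are independent and $\mathbb E[p_i^2]\leqslant\mathbb E[p_i]=1/K$. This gives the bound on $G$. Using $K^{-m/2}\leqslant\sqrt{2/K}\,2^{-m/2}$, we also get
$$\mathbb E[F(q)^2]^{1/2}\leqslant9\sqrt{\frac2K}\,\sum_{m\geqslant1}\sqrt{m+1}\,\Big(\frac5{4\sqrt2}\Big)^m.$$
The series converges since $5<4\sqrt2$. □

**Three laws.** We compare three joint laws of $(\theta,j)$, the learner's randomness and the observations. They differ only in the probability (6):

- $\mathbb P$ is the true law.
- $\mathbb P^1$ uses $\frac12+\frac\beta4\mathbf 1\{i=1\}$, so the signal cannot be amplified.
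- $\mathbb P^0$ uses $\frac12$, so $(\theta,j)$ is independent of all that the learner sees and does.

For $u,v\in[1/2,3/4]$, the Kullback–Leibler divergence between Bernoulli laws satisfies
$$\mathrm{kl}(u,v)\leqslant\frac{(u-v)^2}{v(1-v)}\leqslant\frac{16}3(u-v)^2.\tag{7}$$
Set $L=n\beta^2\leqslant c_0\Lambda$, with $c_0\leqslant1/10$, and define
$$I_t^F=\kappa\beta^2\sum_{t'\leqslant t}F(q_{t'})^2,\qquad I_t^G=\kappa\beta^2\sum_{t'\leqslant t}G(q_{t'})^2,\qquad I_t=I_t^F+I_t^G.$$

**Step 1: bounds under $\mathbb P^0$.** Independence, Lemma 3 and Markov's inequality give
$$\mathbb P^0(E^{\mathsf c})\leqslant\frac1K,\qquad\mathbb P^0\Big(I_T^F>\frac1{400}\Big)\leqslant\frac{400\,C_1L}K,\qquad\mathbb P^0\Big(I_T^G>\frac1{400}\Big)\leqslant\frac{800\,LN}y.$$

**Step 2: from $\mathbb P^0$ to $\mathbb P^1$.** Let $\sigma_{t,s,a}$ be the sign of the rollout from $(s,a)$ in round $t$. The likelihood ratio is
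$$\frac{\mathrm d\mathbb P^1}{\mathrm d\mathbb P^0}=W_{\theta,j}=\prod_{t=1}^T\Big(1+\frac\beta2Z_{t,j}\,\sigma_{t,j,\theta_j}\Big).$$
Under $\mathbb P^0$ and given $\theta$, the variables $W_{\theta,1},\dots,W_{\theta,N}$ are independent. They have mean $1$ and second moment $(1+\kappa\beta^2/4)^T\leqslant e^L$. The Cauchy–Schwarz inequality and $L\leqslant c_0\ln K$ give
$$\mathbb P^1(E^{\mathsf c})\leqslant\sqrt{\frac{e^L}K}\leqslant2^{-9/20}<\frac34,\qquad\mathbb P^1\Big(I_T^F>\frac1{400}\Big)^2\leqslant\frac{400\,C_1Le^L}K\leqslant400\,C_1c_0.$$

The variable $I_T^G$ is a function of $\theta$ and $q_1,\dots,q_T$ alone. For it, we may average the likelihood ratio over the hub before applying Cauchy–Schwarz. The average has second moment at most $1+(e^L-1)/N$, so
$$\mathbb P^1\Big(I_T^G>\frac1{400}\Big)^2\leqslant800\,\frac{LN+L(e^L-1)}y\leqslant2400\,c_0.$$
Here we used the two other terms in $\Lambda$. They give $LN\leqslant c_0y$ and
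$$L(e^L-1)\leqslant e^{2L}-1\leqslant(1+y)^{2c_0}-1\leqslant2c_0y.$$

Choose $c_0$ small enough that both probabilities of exceeding $1/400$ are at most $1/20$. Then the event $E'=E\cap\{I_T\leqslant1/200\}$ satisfies $\mathbb P^1(E')\geqslant3/20$.

**Step 3: from $\mathbb P^1$ to $\mathbb P$.** Condition on $(\theta,j)$, the past and $q_t$. By (7) and Lemma 3, the divergence of the observations of round $t$ under $\mathbb P$ from those under $\mathbb P^1$ is at most
$$\frac{\kappa\beta^2}3\big(F(q_t)+G(q_t)\big)^2\leqslant I_t-I_{t-1}.$$
Define a law $\mathbb P'$ that generates round $t$ as under $\mathbb P$ if $I_t\leqslant1/200$, and as under $\mathbb P^1$ otherwise. This is well defined because $I_t$ is determined before the observations of round $t$.

The chain rule gives $\mathrm{KL}(\mathbb P'\,\|\,\mathbb P^1)\leqslant1/200$. By Pinsker's inequality, these two laws are within $1/20$ in total variation. Moreover, $\mathbb P'$ and $\mathbb P$ agree on subsets of $\{I_T\leqslant1/200\}$. Hence
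$$\mathbb P(E)\geqslant\mathbb P(E')=\mathbb P'(E')\geqslant\frac3{20}-\frac1{20}=\frac1{10},$$
and Lemma 2 completes the proof. □

### 4.4 Analysis in high probability

The same instances determine the cost of confidence.

**Theorem 3** (minimax rate in high probability)**.** *Let $\gamma\geqslant1/2$ and $0<\delta<1/16$, and set*
$$\rho_\delta=\min\Big\{h,\ \varepsilon+h^2\sqrt{\frac{\ln(K/\delta)}{\kappa T}}\Big\}.$$

*(a) The strategy of Section 3, with $B_{m,K}=4\sqrt{m\ln K}$, satisfies $\mathbb P(R(s)\leqslant C\rho_\delta)\geqslant1-\delta$ for every problem and every state $s$.*

*(b) If $K^N\geqslant h^3$, then for every learner there are a problem with at most $N$ contested states and a state $s$ such that $\mathbb P(R(s)\geqslant c\rho_\delta)>\delta$.*

The proof is in Appendix A.

## 5 POLICY ORCHESTRATION WITH FEW CONTESTED STATES

It remains to prove Theorem 1(b) when $n\geqslant h^3$. There is nothing to learn if $D$ is empty, and $\Lambda$ is non-decreasing in $N$, so we take $N=|D|\geqslant1$. By Theorem 2, we may also assume that $\Lambda<\ln K$.

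### 5.1 Definition of the strategy

The strategy first looks for weights with a small *average* regret
$$\Delta(q)=\frac1N\sum_{s\in D}\big(V_\star(s)-V_q(s)\big).$$
Averaging over $D$ divides the variance of the observations by $N$. It then repairs the few states at which these weights are poor.

A *block* consists of $\lceil1/\kappa\rceil$ rounds with the same weights $q$. A state is simulated during a block with probability $\kappa'=1-(1-\kappa)^{\lceil1/\kappa\rceil}\geqslant1/2$. Set
$$Y(s)=\frac1{\kappa'}\sum_kq(k|s)\,\widetilde Q_t(s,k),$$
where $t$ is the first round of the block with $Z_{t,s}=1$, and set $Y(s)=0$ if there is none. The variables $Y(s)$ are independent, have means $V_q^H(s)$, and lie in $[0,2h]$. They are thus sub-Gaussian with parameter $h$.

We use the bandit strategy MOSS [Audibert and Bubeck, 2009]. With $M$ arms having $1$-sub-Gaussian payoffs, its expected regret over $m$ pulls is at most $39\sqrt{Mm}$ plus the sum of the gaps of the arms [Lattimore and Szepesvári, 2020, Theorem 9.1].

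> **Box B: Shortlist, select, repair**
>
> Each phase has $T'=\lfloor T/3\rfloor$ rounds, which contain $n'=\lfloor T'/\lceil1/\kappa\rceil\rfloor$ blocks.
>
> **1. Shortlist.** If $\Lambda\geqslant y/(2N)$, let $\Theta=[K]^D$ and let $q^{(1)}$ be uniform. Otherwise, start from uniform weights and run
> $$q_{t+1}(k|s)\propto q_t(k|s)\,e^{\eta g_t(s,k)},\qquad\eta=\frac1h\sqrt{\frac\Lambda{\kappa T'}}.$$
> Draw $q^{(1)}$ uniformly among $q_1,\dots,q_{T'}$, and let
> $$\Theta=\big\{\theta\in[K]^D:\ q_{T'+1}(\theta_s|s)\geqslant e^\Lambda/K\text{ for some }s\in D\big\}.$$
>
> **2. Select.** Run MOSS on the arms $\Theta$, with one block per pull and payoff $\sum_{s\in D}Y(s)/(h\sqrt N)$. Let $q^{(2)}$ be the arm played in a uniformly drawn block. If $\Theta$ is empty, let $q^{(2)}=q^{(1)}$.
>
> **3. Repair.** Let $\mathcal L$ be the list, with repetitions, of the weights obtained from $q^{(1)}$ or $q^{(2)}$ by substituting Dirac masses at no more than $N/10$ contested states. Play each $q\in\mathcal L$ for $\lfloor n'/|\mathcal L|\rfloor$ blocks, and let $\widehat V_q(s)$ be the average of its $Y(s)$. Output a minimizer $\widehat q\in\mathcal L$ of
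> $$d(q)=\max_{q'\in\mathcal L}\ \max_{s\in D}\big(\widehat V_{q'}(s)-\widehat V_q(s)\big).$$

### 5.2 Proof of Theorem 1(b)

**Preparation.** *First*, $\Lambda<\ln K$ implies $y\leqslant NK$, that is, $K^{N-1}\leqslant Nh^2$. Together with $K\geqslant2$ and $\ln(1+y)\geqslant\min\{1,y\}/2$, this gives
$$N^3\leqslant Ch\qquad\text{and}\qquad h^2\Lambda\geqslant\frac{K^{N-1}}{2N}\geqslant\frac12.\tag{8}$$

*Second*, $|\mathcal L|=2\sum_{i\leqslant N/10}\binom NiK^i$. This equals $2$ when $N<10$. When $N\geqslant10$, the entropy bound $\sum_{i\leqslant N/10}\binom Ni\leqslant2^{N/2}$ gives $|\mathcal L|\leqslant2K^{0.6N}$, whereas $K^{N-1}\geqslant K^{0.9N}$. In both cases,
$$|\mathcal L|\ln\big(2N|\mathcal L|\big)\leqslant C\,\frac{K^{N-1}}N\leqslant Ch^2\Lambda.\tag{9}$$

*Third*, for any universal $C_2$, the claim follows from $R\leqslant h$ when $n\leqslant C_2h^2\Lambda$. By (8) and (9), we may therefore assume that $T'\geqslant T/4$ and $n'\geqslant n/16\geqslant|\mathcal L|$.

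**Phase 1.** We identify $\theta^\star$ with its restriction to $D$, and show that
$$|\Theta|\leqslant\min\{2Nh^2\Lambda,\ 4N^2h^2\},\qquad\mathbb E\big[\Delta(q^{(1)})\,\mathbf 1\{\theta^\star\notin\Theta\}\big]\leqslant\varepsilon+Ch^2\sqrt{\Lambda/n}.\tag{10}$$

Suppose that $\Lambda\geqslant y/(2N)$. Then $\theta^\star\in\Theta$ and $|\Theta|=h^2y\leqslant2Nh^2\Lambda$. Moreover, $y\leqslant2N\ln(1+y)\leqslant2N\sqrt y$, so $y\leqslant4N^2$. This gives (10).

Otherwise, $\Lambda=\ln(1+y)<y/2$, which forces $y>2$ and $\Lambda>1$. At each state, at most $Ke^{-\Lambda}$ experts reach the threshold. Hence $|\Theta|\leqslant NK^Ne^{-\Lambda}\leqslant Nh^2$, which gives the first part of (10).

For the second part, define $U_t$, $n_s$ and $\bar n$ as in Section 3.2, over $T'$ rounds and with $\mu=\frac1N\sum_{s\in D}\mu_s$. Then (4) holds with $\Delta(q_t)$ on the left of its last inequality. The vector $g_t(s,\cdot)$ has mean zero under $q_t(\cdot|s)$ and range at most $hZ_{t,s}$. Applying Hoeffding's lemma to the normalizing factors gives
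$$\ln\big(Kq_{T'+1}(k|s)\big)\geqslant\eta\sum_{t\leqslant T'}g_t(s,k)-\frac{\eta^2h^2n_s}8.$$
If $\theta^\star\notin\Theta$, the left side is below $\Lambda$ for every $s\in D$ and $k=\theta^\star_s$. Since $g_t(s,\cdot)=0$ outside $D$, on this event
$$\sum_{t\leqslant T'}\mathbb E_t[U_t]\leqslant\frac\Lambda\eta+\frac{\eta h^2\bar n}8+\Big|\sum_{t\leqslant T'}\big(U_t-\mathbb E_t[U_t]\big)\Big|.$$
The right side is non-negative. By the second-moment bound in (4), its expectation is at most $h\sqrt{\kappa T'}\big(\frac98\sqrt\Lambda+1\big)\leqslant3h\sqrt{\kappa T'\Lambda}$. Substituting in (4) proves (10).

**Phase 2.** Condition on Phase 1, and suppose that $\theta^\star\in\Theta$. The payoffs are $1$-sub-Gaussian and their gaps are at most $\sqrt N$. Rescaling the MOSS bound by $h/\sqrt N$ and using (2), we bound the conditional expectation of $\Delta(q^{(2)})$ by
$$\varepsilon+39h\sqrt{\frac{|\Theta|}{Nn'}}+\frac{h|\Theta|}{n'}=\varepsilon+h\sqrt{\frac{|\Theta|}{Nn'}}\,\bigg(39+\sqrt{\frac{N|\Theta|}{n'}}\bigg).$$
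By (8) and (10), $N|\Theta|\leqslant4N^3h^2\leqslant Ch^3\leqslant Cn$. This is the only use of the assumption $n\geqslant h^3$. Since $|\Theta|/N\leqslant2h^2\Lambda$, the display is at most $\varepsilon+Ch^2\sqrt{\Lambda/n}$. Combining with (10), we find that $\xi=\min\{\Delta(q^{(1)}),\Delta(q^{(2)})\}$ satisfies
$$\mathbb E[\xi]\leqslant2\varepsilon+Ch^2\sqrt{\Lambda/n}.\tag{11}$$

**Phase 3.** We first show that $\mathcal L$ contains weights $q^\circ$ with $V_{q^\circ}\geqslant V_\star-10\xi$ at all states. Let $q\in\{q^{(1)},q^{(2)}\}$ satisfy $\Delta(q)=\xi$, and set
$$D'=\{s\in D:\ V_\star(s)-V_q(s)>10\xi\}.$$
By Markov's inequality, $|D'|\leqslant N/10$.

Consider the MDP in which the expert is chosen freely on $D'$ and drawn from $q$ elsewhere. It has a deterministic stationary policy that is optimal at all states among all history-dependent policies [Puterman, 1994, Chapter 6]. This policy corresponds to some $q^\circ\in\mathcal L$. One admissible policy follows $\theta^\star$ until the first visit to $D\setminus D'$, at time $\tau$, and follows $q$ from then on. Its value at $s$ is
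$$V_\star(s)-\mathbb E\big[\gamma^\tau(V_\star-V_q)(s_\tau)\,\mathbf 1\{\tau<\infty\}\big]\geqslant V_\star(s)-10\xi,$$
which proves the claim.

Now let $\psi=\max_{q\in\mathcal L,\,s\in D}|\widehat V_q(s)-V_q^H(s)|$. The sub-Gaussian maximal inequality and (9) give
$$\mathbb E[\psi]\leqslant h\sqrt{\frac{2\ln(2N|\mathcal L|)}{\lfloor n'/|\mathcal L|\rfloor}}\leqslant Ch^2\sqrt{\Lambda/n}.\tag{12}$$
By (2), $d(\widehat q)\leqslant d(q^\circ)\leqslant10\xi+\varepsilon+2\psi$. Thus, for $s\in D$,
$$V_\star(s)-V_{\widehat q}(s)\leqslant10\xi+\varepsilon+2\psi+d(\widehat q)\leqslant20\xi+2\varepsilon+4\psi.$$
This bound extends to all states, because all weights act identically until the first visit to $D$. Taking expectations and using (11) and (12) completes the proof. □

## 6 COMPARISON TO EARLIER BOUNDS

**Simulation cost.** Let $\gamma\geqslant1/2$, and fix an accuracy $\alpha\leqslant ch$ with $c$ small enough. By Theorem 1, an expected regret of at most $\alpha$ on all problems requires, and is achieved with,
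$$H\ \text{ of order }\ h\ln\frac h\alpha\qquad\text{and}\qquad\kappa T\ \text{ of order }\ \frac{h^4\ln K}{\alpha^2}.$$
Within Box A, the expected number $\kappa TH$ of simulated steps per state–action pair therefore has exact order
$$\frac{h^5\ln K}{\alpha^2}\,\ln\frac h\alpha.$$
The exponent $5$ of Jonckheere et al. [2023] and Lan [2023] cannot be lowered in this protocol. The cost also does not depend on $\kappa$, whereas the cost derived from (1) grows like $1/\kappa$.

**The value of observing transitions.** Take the lock with $K=2$ and $N=\lceil3\log_2h\rceil$. There, every stationary policy is equivalent to an orchestration. A learner that requests $T$ rollouts one at a time, with starting pairs and stationary policies of its choice, can be simulated in Box A with $\kappa=1$. By (3) and Proposition 2, if it sees only rewards, it needs $T\geqslant ch^4/\alpha^2$ rollouts, however long they are.

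With observed successors and known rewards, $\widetilde O(|\mathcal S||\mathcal A|h^3/\alpha^2)$ transitions yield an $\alpha$-optimal policy with high probability [Li et al., 2024]. On the lock, this is $\widetilde O(h^3/\alpha^2)$. The number of complete rollouts needed thus exceeds the number of single transitions that suffice by a factor $h$, up to logarithms.

**What is left open.** We have not determined the minimax rate for all parameters with $\Lambda<\ln K$ and $\kappa T<h^3$, although Theorems 1(a) and 2 still apply there. Our constants are not optimized.

## Supplementary material

## A PROOF OF THEOREM 3

### A.1 Upper bound

We use the notation of Section 3.2 and set $\ell=\ln(2/\delta)$. We show that, with probability at least $1-\delta$,
$$R(s_0)\leqslant\varepsilon+\frac{2h^2B_{n,K}}n+2h^2\sqrt{\frac\ell n}\,.\tag{13}$$
If $n<3\ell$, the right side exceeds $h$, so assume that $n\geqslant3\ell$.

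The variable $\bar n$ is a sum of $T$ independent variables in $[0,1]$ and has mean $n$. By Chernoff's bound, it exceeds $2n$ with probability at most $e^{-n/3}\leqslant\delta/2$. Outside this event, (5) and concavity give $\sum_tU_t\leqslant2hB_{n,K}$.

Let $\lambda=h^{-1}\sqrt{\ell/n}\leqslant1/h$. By (4) and the inequality $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$,
$$\mathbb E_t\big[e^{-\lambda U_t}\big]\leqslant\exp\big(-\lambda\mathbb E_t[U_t]+\lambda^2\kappa h^2\big).$$
Markov's inequality for the associated supermartingale shows that, with probability at least $1-\delta/2$,
$$\sum_{t=1}^T\big(\mathbb E_t[U_t]-U_t\big)\leqslant\lambda nh^2+\frac\ell\lambda=2h\sqrt{n\ell}.$$
Substituting both bounds in (4) gives (13). Together with $R\leqslant h$, this proves part (a). □

### A.2 Lower bound

Since $K^N\geqslant h^3$, inequality (3) gives $\Lambda\geqslant(\ln K)/3$, and in particular $N/y\leqslant5$. The rate $\rho_\delta$ is at most three times the largest of
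$$\varepsilon,\qquad\min\big\{h,\ h^2\sqrt{(\ln K)/n}\big\},\qquad\min\big\{h,\ h^2\sqrt{\ln(1/\delta)/n}\big\}.$$
Propositions 1 and 2 handle the first two quantities, with probabilities at least $1/2$ and $1/10$. Both exceed $\delta$.

For the third, take the lock with uniform $(\theta,j)$ and any $\beta\leqslant1/h$. By (6), (7), Lemma 3 and the chain rule,
$$\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P)\leqslant\frac{\kappa\beta^2}3\sum_{t=1}^T\mathbb E^0\Big[\big(1+F(q_t)+G(q_t)\big)^2\Big]\leqslant n\beta^2\Big(1+\frac{C_1}K+\frac{2N}y\Big)\leqslant C_3n\beta^2.$$
We have $\mathbb P^0(E)\geqslant1/2$. The data-processing inequality and the bound $\mathrm{kl}(u,v)\geqslant u\ln(1/v)-\ln2$ then give
$$\mathbb P(E)\geqslant\tfrac14\exp(-2C_3n\beta^2).$$
With $\beta=\min\big\{1/h,\sqrt{\ln(1/\delta)/(4C_3n)}\big\}$, this probability is at least $\sqrt\delta/4>\delta$. By Lemma 2, $R(j)\geqslant\beta h^2/360$ on $E$.

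In each of the three cases, the probability is an average over problems, so at least one problem attains it. This proves part (b). □
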